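# A Short Proof That Optimal Class 1 Prioritization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the following situation. A stream of records, called *transactions*, is produced by a mixture of a normal process and a process of interest. Neither process is known exactly, but we have a prior distribution on the two and a training sample from the normal one. We wish to rank the transactions so that as few interesting ones as possible fall below normal ones. A **Class 1 detector** must score each transaction without consulting the rest of the stream.

Helman and Gore [6, Theorems 4.3 and 4.4] proved that optimal Class 1 detection is NP-hard, even for very restricted priors. We give a short proof of their full result, assuming only the NP-completeness of satisfiability. The idea is to represent a clause $C = a \vee b \vee c$ by the word

$$a\ C\ \bar a\ \ b\ C\ \bar b\ \ c\ C\ \bar c .$$

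However the letters are ranked, this word must step upward at least twice, because it returns twice to $C$. If it does so only twice, one of its three triples descends throughout, and that triple names a true literal.

Every proof of the theorem must show that it is hard to order items subject to pairwise costs. The earlier arguments most relevant here are these.

1. *Maximum 2-satisfiability*: The original proof [6] uses six items per clause, including private copies of the variables and two enforcers. It needs two scales of large penalties, negative costs, and a case analysis.

2. *Feedback arc set*: The shortest earlier route we know follows Karp [7] from satisfiability to clique, then to vertex cover, and then to feedback arc set, which is a special case of the ordering problem.

3. *Cyclic ordering*: Cohen, Schapire, and Singer [1] give a very short reduction from cyclic ordering. The difficulty then lies in the separate hardness proof for that problem, due to Galil and Megiddo [4].

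4. *Tournaments*: Conitzer [2] reduces maximum satisfiability directly to the more restricted problem of feedback arc set in tournaments. He uses six large blocks of vertices per variable, and a theorem that such blocks may be kept contiguous. Lampis [8] and Peters [9] develop this method further.

Our reduction has one item per literal and one per clause, and its correctness proof takes two paragraphs. It uses no intermediate problem, variable copies, large penalties, or rearrangement of an optimal solution.

Several ingredients are borrowed. From [6] we take the encoding of a truth value by the relative order of two complementary literals, and the encoding of a pairwise cost by processes supported on three transactions. Placing a clause inside the block of a variable that satisfies it is an idea found in [2]. Using disjoint cycles to exhaust a budget is standard; see [1,9]. The contribution here is the clause word, which we have not found in earlier work.

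Section 2 defines the problem, and Section 3 gives the reduction and the main theorem. Two short calculations are placed in the Appendix.

## 2. Mathematical Formulation

### 2.1 Model and Notation

The model is that of [6]. Let $S$ be a finite set of transactions. A **process pair** $\theta=\langle\theta_N,\theta_M\rangle$ consists of two probability distributions on $S$, describing the **normal** process $N$ and the **phenomena** process $M$. A prior $g$ is given by listing finitely many process pairs and their probabilities, with all entries rational.

Fix $0<\lambda<1$ and put $\theta_\lambda=\lambda\theta_N+(1-\lambda)\theta_M$. After $\theta$ is drawn from $g$, the **training sample** $DB$ consists of $n$ draws from $\theta_N$. The **rank stream** $y_1,\dots,y_k$ consists of $k\ge2$ draws from $\theta_\lambda$. All draws are independent given $\theta$. By Bayes' rule,

$$\theta_\lambda(x)\Pr\{M|x;\theta\}=(1-\lambda)\theta_M(x),\qquad \theta_\lambda(x)\Pr\{N|x;\theta\}=\lambda\theta_N(x). \tag{2.1.1}$$

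A Class 1 detector $pd$ assigns to each $g$ and $DB$ a score function $f=pd(g,DB,\cdot):S\to\mathbf R$. Let $h_f(x,y)$ be $1$, $1/2$, or $0$ according as $f(x)$ is less than, equal to, or greater than $f(y)$. The **loss** is

$$L=\frac1{k(k-1)}\sum_{(i,j):\ y_i\ne y_j}h_f(y_i,y_j)\Pr\{M|y_i;\theta\}\Pr\{N|y_j;\theta\}. \tag{2.1.2}$$

A detector is **optimal** if, for every $g$, it minimizes the expectation of $L$ among Class 1 detectors.

### 2.2 The Ordering Problem

For a linear ordering $\Pi$ of $S$, we write $x<y$ when $x$ has the lower priority. The symbol $[x<y]$ is $1$ if $x<y$ and $0$ otherwise. Given $g$ and $DB$, the **risk** of $\Pi$ is

$$rsk(\Pi)=\sum_\theta g(\theta)\Pr\{DB|\theta\}\sum_{x,y\in S}\theta_M(x)\,\theta_N(y)\,[x<y]. \tag{2.2.1}$$

The decision problem **Optimal Risk 1 Ordering** (**OR1O**) of [6] is as follows.

> **INSTANCE**: A set $S$, a prior $g$, a sample $DB$, and a rational number $K$.
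>
> **QUESTION**: Does some ordering $\Pi$ of $S$ satisfy $rsk(\Pi)\le K$?

As in [6], the number of transactions observed counts toward the size of an instance. The next theorem connects this problem with detectors.

**Theorem 2.1:** Let $pd$ be an optimal Class 1 detector. For every $g$ and $DB$, sorting $S$ by $pd(g,DB,\cdot)$, with ties broken arbitrarily, gives an ordering of minimum risk.

**Proof:** See Appendix.

## 3. The Complexity of Optimal Class 1 Detection

The only outside result we use is Cook's theorem [3; 5, Theorem 2.1]: *deciding whether a Boolean formula in conjunctive normal form is satisfiable is NP-complete under polynomial time many-one reductions.*

Let $\varphi$ be such a formula, with variables $v_1,\dots,v_q$, $q\ge1$. We may assume that no clause is empty and that no clause mentions a variable twice. Indeed, repeated literals and tautological clauses can be deleted, and a formula with an empty clause can be replaced by $v_1\wedge\bar v_1$.

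### 3.1 Clauses as Words

**Definition 3.1:** Let $S$ consist of the $2q$ literals, the clauses of $\varphi$, and one further element $o$, which is reserved for the training sample. For a clause $C$ with literals $\ell_1,\dots,\ell_r$, listed by increasing variable index, the **word** of $C$ is the following concatenation of $r$ **triples**:

$$W_C=(\ell_1\ C\ \bar\ell_1)\,(\ell_2\ C\ \bar\ell_2)\cdots(\ell_r\ C\ \bar\ell_r).$$

A **step** is an occurrence of two consecutive letters $x,y$ in a word, whether within a triple or between triples. Under an ordering $\Pi$, the step is an **ascent** if $x<y$. Let $asc(\Pi)$ be the total number of ascents in all the words, and let

$$B=\sum_C(|C|-1).$$

**Theorem 3.1:** If some ordering $\Pi$ has $asc(\Pi)\le B$, then $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, then some ordering $\Pi$ with $o$ lowest has $asc(\Pi)=B$.

**Proof:** Suppose $asc(\Pi)\le B$, and declare a literal $\ell$ true when $\ell>\bar\ell$. The word $W_C$ has an ascent between any two successive occurrences of $C$, since a decreasing sequence cannot return to its starting point. Each $W_C$ therefore has at least $|C|-1$ ascents, and the bound $B$ forces it to have exactly that many. Hence one of its $|C|$ triples has no ascent. That triple reads $\ell>C>\bar\ell$, so $C$ contains a true literal.

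Conversely, take a satisfying assignment, and let $t_i$ be whichever of $v_i,\bar v_i$ is true. Begin with

$$t_1>\bar t_1>t_2>\bar t_2>\cdots>t_q>\bar t_q>o.$$

For each clause $C$, choose a literal $t_i$ in $C$ and insert $C$ anywhere between $t_i$ and $\bar t_i$. In $W_C$, the steps between triples descend, because the variable index increases. The chosen triple has no ascent. Every other triple has exactly one, because $C$ lies above both of its literals or below both. Thus $W_C$ has $|C|-1$ ascents. □

**Example 3.1:** Take the clauses $C=v_1\vee v_2$ and $D=\bar v_1\vee\bar v_2$, so that $B=2$. Setting $v_1$ true and $v_2$ false gives the ordering $v_1>C>\bar v_1>\bar v_2>D>v_2>o$. Each word then has one ascent:

$$W_C:\ v_1>C>\bar v_1>v_2<C>\bar v_2,\qquad W_D:\ \bar v_1>D<v_1>\bar v_2>D>v_2.\quad\square$$

### 3.2 Words as a Prior

We now make risk count ascents. Let $\delta_x$ denote the distribution concentrated on $x$.

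**Definition 3.2:** For distinct $x,y\in S$, let $w(x,y)$ be one more than the number of steps from $x$ to $y$ in the words. Let $Z$ be the sum of all the $w(x,y)$. Define a process pair $\theta^{xy}$ and its prior probability by

$$\theta^{xy}_M=\delta_x,\qquad \theta^{xy}_N=\tfrac12(\delta_y+\delta_o),\qquad g(\theta^{xy})=w(x,y)/Z.$$

Let $DB$ consist of $n$ copies of $o$.

**Theorem 3.2:** For this prior and sample, every ordering $\Pi$ satisfies

$$2^{n+1}Z\cdot rsk(\Pi)\ \ge\ \binom{|S|}2+asc(\Pi),$$

with equality when $o$ is lowest.

**Proof:** See Appendix.

The theorem of Helman and Gore now follows. Its hardness assertions hold for each fixed sample size $n\ge0$.

**Theorem 3.3:**

(A) OR1O is NP-complete. It remains so when exactly $|S|^2-|S|$ process pairs have positive prior probability and each of them gives positive probability to at most three transactions.

(B) Finding an ordering of minimum risk is NP-hard.

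(C) Unless P = NP, no optimal Class 1 detector can be evaluated in polynomial time.

**Proof:** (A) Expression (2.2.1) is a sum of polynomially many products of $n+3$ input rationals. It can thus be computed exactly in polynomial time for a given ordering, so OR1O is in NP.

Given $\varphi$, construct in polynomial time the $S$, $g$, and $DB$ of Definitions 3.1 and 3.2, and set

$$K=\frac{\binom{|S|}2+B}{2^{n+1}Z}.$$

If $rsk(\Pi)\le K$, then $asc(\Pi)\le B$ by Theorem 3.2, so $\varphi$ is satisfiable by Theorem 3.1. If $\varphi$ is satisfiable, the ordering supplied by Theorem 3.1 has $o$ lowest, so its risk is exactly $K$.

The $|S|^2-|S|$ pairs $\theta^{xy}$ are distinct, since $\theta^{xy}_M$ determines $x$ and $\theta^{xy}_N$ determines $y$. Each has positive prior probability and is supported on $\{x,y,o\}$.

(B) Given an ordering of minimum risk, we can compute its risk and compare it with $K$.

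(C) By Theorem 2.1, such an ordering is obtained from $|S|$ evaluations of an optimal detector, followed by sorting. □

**Discussion:**

1. For rational $\lambda$, part (C) holds even if the detector has an oracle for the posterior probability of the phenomena process, as is also asserted in [6]. The oracle can be simulated in polynomial time, because
$$\Pr\{M|x;DB\}=\frac{(1-\lambda)\sum_\theta g(\theta)\Pr\{DB|\theta\}\,\theta_M(x)}{\sum_\theta g(\theta)\Pr\{DB|\theta\}\,\theta_\lambda(x)}.$$

2. Theorem 4.2 of [6] states that *nontransitive sorting* is NP-complete. This is the problem of deciding, for integer costs $F(x,y)$, whether some ordering keeps $\sum_{x<y}F(x,y)$ within a given bound. Its hardness follows from Theorem 3.1 on taking $F=w-1$ and the bound $B$.

3. The contrasting fact that optimal ranking is easy for a *Class 2* detector, which sees the whole stream, also has a short proof. Write $p(x)=\Pr\{M|x;\theta\}$. The losses of the two orders of a pair differ by $p(x)(1-p(y))-p(y)(1-p(x))=p(x)-p(y)$. Sorting by the conditional mean of $p(x)$, given the sample and the stream, therefore chooses a best order for every pair at once.

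## 4. Conclusions

We have derived the hardness of optimal Class 1 detection, with the restrictions on the prior stated in [6], directly from satisfiability. The construction needs no enforcement mechanism, for two reasons. Each literal appears only once in $S$, so every ordering defines a consistent truth assignment. Also, the lower bound of $|C|-1$ ascents holds for each word under every ordering, so no saving on one clause can pay for the failure of another.

## Appendix

**Theorem 2.1:** Let $pd$ be an optimal Class 1 detector. For every $g$ and $DB$, sorting $S$ by $pd(g,DB,\cdot)$, with ties broken arbitrarily, gives an ordering of minimum risk.

**Proof:** Given $\theta$ and $DB$, each of the $k(k-1)$ ordered pairs of distinct stream positions holds $(x,y)$ with probability $\theta_\lambda(x)\theta_\lambda(y)$. By (2.1.1), (2.1.2), and linearity of expectation, the expected loss is

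$$\lambda(1-\lambda)\sum_{DB}R_{DB}\big(pd(g,DB,\cdot)\big),$$

where

$$R_{DB}(f)=\sum_\theta g(\theta)\Pr\{DB|\theta\}\sum_{x\ne y}\theta_M(x)\,\theta_N(y)\,h_f(x,y).$$

The score function can be chosen separately for each $DB$, so $f=pd(g,DB,\cdot)$ minimizes $R_{DB}$. On the position function of an ordering, $R_{DB}$ equals the risk of that ordering. Hence $R_{DB}(f)$ is at most the minimum risk.

Let $\Pi$ sort $S$ by $f$, and let $\Pi'$ do the same with every tie broken the opposite way. For $x\neq y$, the value $h_f(x,y)$ is the average of $[x<y]$ under these two orderings. Therefore $R_{DB}(f)=\frac12\big(rsk(\Pi)+rsk(\Pi')\big)$, and both orderings must have minimum risk. □

**Theorem 3.2:** For the prior and sample of Definition 3.2, every ordering $\Pi$ satisfies

$$2^{n+1}Z\cdot rsk(\Pi)\ \ge\ \binom{|S|}2+asc(\Pi),$$

with equality when $o$ is lowest.

**Proof:** Put $c_y=2^n\Pr\{DB|\theta^{xy}\}$. Then $c_y=1$ for $y\ne o$, and $c_o=2^n\ge1$. Substituting Definition 3.2 into (2.2.1) gives

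$$2^{n+1}Z\cdot rsk(\Pi)=\sum_{x\ne y}w(x,y)\,c_y\big([x<y]+[x<o]\big)\ \ge\ \sum_{x\ne y}w(x,y)\,[x<y]=\binom{|S|}2+asc(\Pi).$$

If $o$ is lowest, every $[x<o]$ vanishes, and so does every term with $y=o$. The inequality is then an equality. □
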